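# Routing a Repair Crew Ahead of First Failures

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Machine Learning and Traveling Repairman Problem of Tulabandhula and Rudin, every node has its own learned failure probability, and "Cost 2" is the expected number of nodes that fail before the crew arrives. We approximate the complementary objective, the expected weight of the nodes reached in time, in any symmetric metric. This is discounted-reward TSP with a separate discount factor at every node. We give a randomized polynomial-time algorithm with ratio 4.55. The ratio improves to 2.55 if the node weights are within a polynomial factor of one another, as in the original problem, or if all nodes share one failure probability. For arbitrary failure-time distributions, which include deadline TSP, we give a deterministic $(3+\epsilon)$-approximation in quasi-polynomial time.

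## 1 Introduction

A failure prediction is useful to a maintenance crew only if the crew can arrive before the failure does. Tulabandhula and Rudin (2014) formalized this in the *Machine Learning and Traveling Repairman Problem* (ML&TRP), where a learned model assigns a failure probability to each node of a graph. Their Cost 2 charges a route for each node that fails before its visit. This cost is nonlinear in the arrival times, so they optimized a linear surrogate. They also observed that other failure models need not lead to any standard routing problem.

In this work we treat the nonlinear objective directly, by maximizing the expected number of failures prevented. All our results assume symmetric distances.

For the failure model behind Cost 2, we obtain a constant factor in randomized polynomial time. The factor is 2.55 for the unit weights of the ML&TRP and 4.55 for arbitrary weights. To our knowledge, no polynomial-time constant factor was known in either case. For arbitrary failure-time distributions, we obtain the factor $3+\epsilon$ in time quasi-polynomial in the input length. We do not achieve polynomial time in that generality.

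The problem belongs to the literature on routing with time-dependent rewards. When all nodes have the same failure probability, it is the discounted-reward TSP of Blum et al. (2007), who obtained a ratio of about 6.75. Farbstein and Levin (2018) improved this to about 5.2, and our ratio for this case is 2.55. With node-dependent probabilities, the best polynomial-time ratio we know of is the $O(\log n)$ that follows from the deadline TSP algorithm of Bansal et al. (2004).

The closest work is that of Friggstad and Swamy (2021). They obtain a constant factor for all non-increasing rewards in time $n^{O(\log n\Delta)}$, where $\Delta$ is the largest integer distance. Our second result makes the exponent polynomial in $\log\log n\Delta$. Ren and Salavatipour (2025) give approximation schemes for deadline TSP in doubling metrics, also with $\log\Delta$ in the exponent.

We use several earlier ideas:

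- The excess of a path is from Blum et al., and the use of disjoint rectangles to avoid double counting is from Bansal et al.
- Friggstad and Swamy divide a route into phases of geometrically growing excess, save time by shortcuts, and solve the phases by orienteering.
- Lemma 1 is a form of continuous greedy (Calinescu et al. 2011). The lists in Lemma 3 are in the spirit of representative families (Monien 1985).
- Scales are separated by shifting, as in Arora (1998) and Sitters (2014).
- Section 5 combines recursive greedy (Chekuri and Pál 2005) with a ball separator like that of Har-Peled (2011).

Section 2 reviews the ML&TRP and gives an illustrative example. Section 3 develops the optimization tools. Section 4 contains the main result and its proof, and Section 5 treats general failure distributions. Sections 6 and 7 discuss future work and conclude.

## 2 The Machine Learning and Traveling Repairman Problem

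### 2.1 Cost 2 and its complement

Let $V$ consist of $n$ nodes, including a depot $o$ that needs no repair. Travel times $d(\cdot,\cdot)$ are symmetric integers in $[0,\Delta]$ and obey the triangle inequality. Write $\phi(v)=d(o,v)$. A route $\pi$ starts at $o$ at time 0 and reaches $v$ at time $L_\pi(v)$.

Node $v$ fails in each time step with probability $p_v\in(0,1)$, supplied by the learned model. Put $\mu_v=-1/\ln(1-p_v)$. Cost 2, without the depot's term, is $\sum_{v\ne o}(1-e^{-L_\pi(v)/\mu_v})$. Given weights $w_v>0$, we maximize
$$\mathrm{Gain}(\pi)=\sum_{v\neq o} R_v(L_\pi(v)),\qquad R_v(t)=w_ve^{-t/\mu_v}.\tag{1}$$
The maximum is denoted OPT. With unit weights, Gain and Cost 2 have the same optimal routes. Our approximation ratios refer to Gain.

Routes may omit nodes, since these can be appended at the end. The input numbers are rational, and we count each arithmetic operation, logarithm or reward evaluation as one step.

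### 2.2 Illustrative example

The surrogate used for Cost 2 is $\sum_v L_\pi(v)/\mu_v$. Minimizing it gives no guarantee on Gain.

Let $m$ be even. On a line, place $m$ nodes with $\mu_v=m^3$ at distance $m^2$ to the right of the depot. Place one node with $\mu_v=1$ at distance $m^4/2$ to the left. Going left first adds $m^2$ to the surrogate, while going right first adds $2m^2$. The surrogate therefore sends the crew left and prevents at most $(m+1)e^{-m}$ failures. Going right prevents at least $m-1$.

## 3 Optimization

This section applies to any nonnegative non-increasing rewards $R_v$. Fix a small $\epsilon\le1/4$ with $1/\epsilon$ an integer.

We use one external result. In *point-to-point orienteering*, we are given node weights, two endpoints and a length budget, and we seek a walk within the budget whose nodes have maximum weight. For each fixed $\alpha>2$, this problem has a polynomial-time $\alpha$-approximation (Chekuri et al. 2012, with weights handled by scaling). Set
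$$\gamma=\frac1{1-e^{-1/\alpha}},\qquad c=\frac1\gamma-\epsilon>0 .$$
As $\alpha\to2$, we have $\gamma\to2.5414\ldots$

### 3.1 Tasks, stops and legs

Let $R^*=\max_vR_v(\phi(v))\le\mathrm{OPT}$ and $\nu=\epsilon R^*/n$. For each node $v$ and integer $i\ge1$ with $i\nu\le R_v(\phi(v))$, place a *task* $a$ at $v$. Its deadline $D(a)$ is the largest integer $t\le n\Delta$ with $R_v(t)\ge i\nu$. There are at most $n^2/\epsilon$ tasks.

A walk may wait and revisit nodes, and it *serves* the tasks that it reaches by their deadlines. A route of gain $g$ serves at least $(g-\epsilon R^*)/\nu$ tasks. Conversely, a walk from the depot serving $m$ tasks shortcuts to a route of gain at least $\nu m$.

**Definition 1.** A *stop* $(v,s)$ is a node with a time, and its *delay* is $s-\phi(v)$. A *leg* is a pair of stops $(v,s),(v',s')$ with $s'-s\ge d(v,v')$. A task $a$ is *safe* for this leg if $D(a)\ge s'-d(a,v')$. A set of safe tasks is *feasible* if it lies on a $v$–$v'$ walk of length at most $s'-s$.

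Such a walk, started at time $s$, serves the whole set. Finding a heaviest feasible set is an orienteering problem.

**Lemma 1 (Solving several legs together).** *Given legs and a set $Y$ of tasks, we can choose a feasible subset of $Y$ for each leg, in polynomial time, so that the union has at least $c$ times the largest possible size.*

*Proof.* Let $O$ be a best union, partitioned among the legs. Give each task of $Y$ weight $y_a=1$, and run $1/\epsilon$ rounds. In a round, take the legs in turn. For each, find an $\alpha$-approximately heaviest feasible set and multiply its weights by $1-\epsilon$.

Let $\Phi$ and $\Phi'$ be the values of $\sum_a(1-y_a)$ before and after a round. The weight of $O$ after the round is at least $|O|-\Phi'$, and weights only decrease. Hence $\Phi'-\Phi\ge(\epsilon/\alpha)(|O|-\Phi')$. At the end,
$$\Phi\ge\big(1-(1+\epsilon/\alpha)^{-1/\epsilon}\big)|O|\ge c|O|.$$

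Let each leg pick one of its $1/\epsilon$ sets uniformly and independently. A task appearing in $n_i$ sets of leg $i$ is missed with probability $\prod_i(1-\epsilon n_i)\le y_a$. The expected union therefore has size at least $\Phi$. Conditional expectations give a deterministic choice. ∎

### 3.2 Saving time by skipping tasks

Consider tasks $a_1,\dots,a_m$ visited at times $t_x$, with $t_{x+1}=t_x+d(a_x,a_{x+1})$. The *excess* of $[x,y]$ is $\mathrm{ex}(x,y)=t_y-t_x-d(a_x,a_y)$. The triangle inequality gives three facts:

- Excess cannot decrease when the interval grows.
- Skipping tasks increases no arrival time and no excess.
- Along a route from the depot, delay is non-decreasing, and $\mathrm{ex}(x,y)$ is at most the delay at $y$.

**Lemma 2 (Thinning).** *Suppose $\mathrm{ex}(1,m)<2^ku$, where $u>0$ and $k\geq1$ is an integer. Put $H=\lceil\log_2(8k/\epsilon)\rceil+1$ and $K=100H^3/\epsilon$. There are indices $1=e_{-1}\le e_0\le\dots\le e_k=m+1$, and at most $\epsilon m$ tasks to skip, not including $a_1$ or $a_m$, such that for $0\le j\le k$:*

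*a. $[1,e_j)$ splits into at most $K$ intervals, called $j$-blocks, each of excess less than $2^ju$.*

*b. Every surviving task with index at least $e_j$ is reached at least $2^{j+2}u$ earlier than before.*

*Proof.* For each $j$, put $b_0=1$. Let $b_{i+1}$ be the first index with $\mathrm{ex}(b_i,b_{i+1})\ge2^ju$, or $m+1$ if there is none. Set $e_j=b_K$. By induction on $i$, each $b_i$ is non-decreasing in $j$. This gives the ordering of the $e_j$ and part (a).

At most $k$ values of $j$ have $e_j\le m$. Each gives a family of $K$ disjoint open intervals $(b_i,b_{i+1})$. Skipping one of these intervals saves at least $2^ju$. For (b), it thus suffices to skip four intervals from each family.

If a family has four intervals of size at most $\epsilon m/(8k)$, skip those. This costs at most $\epsilon m/2$ tasks in total. All larger sizes fall into at most $H$ ranges $[2^i,2^{i+1})$. So each remaining family has at least $(K-3)/H$ intervals in a single range.

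For each of these ranges, cut $[1,m]$ into runs of $2^i$ indices. Mark each run independently with probability $\epsilon/(24H)$, and say that a marked run *covers* itself and the next two runs. Each index is covered with probability at most $\epsilon/8$. With probability at least $3/4$, at most $\epsilon m/2$ indices are covered.

Within one family, the intervals of range $i$ begin in distinct runs, and each is covered if its run is marked. Divide the intervals of the family's most populous range into four groups of at least $24H^2/\epsilon$. A group has no covered interval with probability at most $e^{-H}\le1/(8k)$. With probability at least $1/2$, all the groups, at most $4k$ in number, have one.

Both events occur for some outcome. In that outcome, skip one covered interval per group. ∎

We call $[e_{j-1},e_j)$ *phase $j$*. A *segment* is a nonempty set consisting of the survivors of phase $j$ in one $j$-block. Each phase has at most $K$ segments. For $j\ge1$, their tasks are reached at least $2^{j+1}u$ earlier than before.

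## 4 Approximation Guarantee for Cost 2

### 4.1 Main result

**Theorem 1 (Main Result).** *Consider objective (1) in a symmetric metric, and fix $C\ge0$. There is a randomized polynomial-time algorithm that, with probability at least $1/2$, returns a route with the following gain:*

*a. at least $\mathrm{OPT}/4.55$, for arbitrary weights and failure probabilities;*

*b. at least $\mathrm{OPT}/2.55$, if $\max_vw_v\le n^C\min_vw_v$, or if all $p_v$ are equal.*

*More generally, an $\alpha$-approximation for point-to-point orienteering, with $\alpha$ constant, gives ratios arbitrarily close to $\alpha+\gamma$ and $\gamma$, respectively.*

Part (b) covers the ML&TRP for every learned model, however widely its probabilities or the distances vary.

### 4.2 Proof

The proof has three steps. First, we compete with any route that has few segments and few possible times per node. Enumerating the segment endpoints would take too long, so we sample them from solutions already computed. Second, we place this subroutine inside a dynamic program over distances and failure rates. Third, we rearrange an optimal route into forms that the program can find.

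**Definition 2.** Let $Z$ be a set of stops, and let $q,h,\kappa$ be positive integers. A *reference* of size $\Gamma=qh$ consists of distinct tasks $a_1,\dots,a_\Gamma$, stops $z_0,\dots,z_\Gamma\in Z$, and at most $\kappa$ indices called *breaks*. For $x\ge1$, the stop $z_x$ is at the node of $a_x$. Whenever $y-x\ge h$, we require that:

- $(z_x,z_y)$ is a leg;
- if no break lies strictly between $x$ and $y$, then $P(x,y)=\{a_{x+1},\dots,a_y\}$ is feasible for it.

**Lemma 3 (Competing with a reference).** *Suppose there are $m$ tasks, and $Z$ has at most $\tau$ stops per node. Let $q\ge2$ be a power of two with $q\ge5\kappa\log_2(q)/\epsilon$. Given $z_0,z_\Gamma$ and $h$ for an unknown reference, we can find a walk from $z_0$ to $z_\Gamma$ that serves at least $(c-\epsilon)\Gamma$ tasks with probability at least $1-\delta$. The running time is*
$$\mathrm{poly}(m,|Z|,1/\epsilon)\cdot\big(\tau q^{\log q}\log(m/\delta)\big)^{O(q)}.$$

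*Proof.* Write $q=2^{I+1}$. Put $M_i=(2q)^{I+1-i}$ and $N=\lceil qM_0\ln(q\Gamma^2/\delta)\rceil$.

*Lists.* For $i=0,\dots,I$ we define a procedure $\mathrm{Solve}_i(z,z',F)$. Its input is a leg and a set $F$ of at most $M_i\Gamma$ forbidden tasks. It returns at most $\Gamma$ tasks outside $F$, with a walk from $z$ to $z'$ serving them. $\mathrm{Solve}_0$ returns no tasks.

Once $\mathrm{Solve}_i$ is available, call it $M_i$ times on each leg, each time forbidding the earlier outputs for that leg. Store the resulting *list* of $M_i$ disjoint sets and their union $U_i(z,z')$. If the union is nonempty, also store $N$ independent uniform samples from it.

*The procedure.* For $i\ge1$, $\mathrm{Solve}_i$ enumerates all chains of legs obtainable as follows. Start with $z,z'',z'$ for any $z''\in Z$. Then, up to $q$ times, choose a leg of the chain and split it at a stop located at one of that leg's samples from $U_{i-1}$.

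For each chain, try every way of labeling at most $\kappa$ legs as *listed*. Apply Lemma 1 to the other legs and the tasks outside $F$, keeping at most $\Gamma$ tasks. Next take the listed legs in turn. For each, choose the member of its $(i-1)$th list that overlaps least with $F$ and the tasks already chosen. Since the members are disjoint, this overlap is at most
$$\frac{(M_i+\kappa+1)\Gamma}{M_{i-1}}\le h.\tag{2}$$
Return the best result, with $F$ removed and truncated to $\Gamma$ tasks.

*The samples.* Suppose $P(x,y)$ has at least $3h$ tasks in $U_i(z_x,z_y)$. At least $h$ of them have indices in $[x+h,y-h]$. Given the union, the samples miss all of these with probability at most $e^{-N/(qM_0)}$. By a union bound, with probability at least $1-\delta$ there is no such miss for any $i,x,y$. Assume this event.

*The guarantee.* Let $h\le y-x\le2^{i+1}h$, and let $b\ge1$ breaks lie strictly between $x$ and $y$. We claim that for every permitted $F$,
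$$|\mathrm{Solve}_i(z_x,z_y,F)|\ge c\,|P(x,y)\setminus F|-5(i+1)hb.\tag{3}$$
This is trivial if $y-x\le2h$, which covers $i=0$.

Otherwise, split the interval at its middle. While some part $(x',y')$ contains a break and has at least $3h$ tasks in $U_{i-1}(z_{x'},z_{y'})$, split it at a sampled task with index in $[x'+h,y'-h]$. All parts have length between $h$ and $2^ih$. There are thus at most $q$ parts, and the procedure enumerates this chain.

Label the parts containing breaks as listed. There are at most $b$ of them. On the other parts, Lemma 1 collects at least $c$ times their number of tasks outside $F$.

Consider a listed part with $b'$ breaks. Every member of its list was computed with a forbidden set contained in $U_{i-1}(z_{x'},z_{y'})$. By induction, every member has size at least
$$c\,(|P(x',y')|-3h)-5ihb'.$$
We lose at most $h$ more by (2). Summing over the parts gives (3). Truncation does no harm, because the target never exceeds $\Gamma$.

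Finally, we may assume that the reference has a break in $(0,\Gamma)$. Apply (3) with $i=I$ and $F=\emptyset$. The error is at most $5(I+1)h\kappa\le\epsilon\Gamma$.

Each call examines at most $|Z|(qN\tau)^{O(q)}$ chains and only reads the stored lists. This gives the running time. ∎

**The algorithm.** Set
$$\Lambda=\ln(n^{C+1}/\epsilon),\qquad G=\lceil20\Lambda/\epsilon\rceil,\qquad k=\lceil(4/\epsilon+3)\log_2G\rceil .$$
Take $K$ from Lemma 2, let $\kappa=K(k+1)$, and let $q$ be the smallest value allowed in Lemma 3.

The *level* of $v\neq o$ is $\ell(v)=\lfloor\log_G\mu_v\rfloor$. Put $j_0=\min_v\ell(v)-3$ and $j_1=\max_v\ell(v)$. A *box* is the set of non-depot nodes whose distance $\phi(v)$ and level lie in given intervals. A stop is *coarse* if its delay is $iG^j/n$ for integers $0\le i\le nG^2$ and $j_0\le j\le j_1$.

For the rest of this section, extend every deadline at $v$ by $3\epsilon\mu_v$. A walk from the depot serving $m$ tasks still yields gain at least $e^{-3\epsilon}\nu m$.

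Process the boxes by increasing size. For each box and each leg $(z,z')$ of coarse stops, store a walk and a set of the box's tasks that it serves. Take the best of three options.

1. Solve the leg by orienteering on the safe tasks of the box.
2. Suppose the extreme levels $\ell_0\le\ell_1$ of the box differ by at most $4/\epsilon$, and $z$ has delay at most $u=G^{\ell_0-1}$. Wait until the delay is $u$. Then run Lemma 3 on $q$ copies of each task of the box, with $\delta=1/(2n)$. Let $Z$ contain the stops whose delay is a multiple of $u/(q+1)$ in $[0,G^{\ell_1+2}]$. Try every $h\le n^2/\epsilon$ and every final stop from which $z'$ is reachable.
3. Split the box in two by a threshold on distance or level. Choose an intermediate coarse stop, and concatenate the stored solutions for the lower and upper parts.

Output the best stored walk starting at $(o,0)$. The parts in option 3 are disjoint, so no task is counted twice.

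There are $O(n^4)$ boxes and polynomially many coarse stops. For fixed $\epsilon$ and $C$, we have $q=(\log\log n)^{O(1)}$ and $\tau=(\log n)^{O(1)}$. The second factor in Lemma 3 is then $n^{o(1)}$, so the algorithm runs in polynomial time.

We now describe two kinds of routes with which it competes. A system of *classes* is a collection of intervals of at most $4/\epsilon$ levels each, with at least four unused levels between consecutive intervals.

**Lemma 4 (Routes ordered by class).** *Let a route visit only nodes of the classes, class by class in increasing order, with delay at most $2\Lambda\mu_v$ at each $v$. Suppose it serves $m$ tasks by their original deadlines. With probability at least $1/2$, the algorithm serves at least $(c-\epsilon)(1-\epsilon)m$ tasks.*

*Proof.* Shortcut the route to these $m$ tasks, and let $t(a)$ be the time of task $a$. Fix a class containing some of them. Define $\ell_0,\ell_1,u$ as in option 2 for the box of all nodes of this class.

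The delays in the class are at most $2\Lambda G^{\ell_1+1}<2^ku$. So Lemma 2 applies to its tasks. Let $h$ be the number of survivors. Replace each by $q$ consecutive copies, obtaining $a_1,\dots,a_\Gamma$. Put a break at the end of every segment.

Start at the node of the last task before this class, or at the depot if there is none, with delay $u$. Call this stop $z_0$. Follow $a_1,\dots,a_\Gamma$ without waiting, and let $t'_x$ be the resulting times. Then $t'_x\le t(a_x)+u$. In phase $j\ge1$, we have $t'_x\le t(a_x)+u-2^{j+1}u$.

Put $g=u/(q+1)$. Obtain the time $s_x$ of $z_x$ by rounding the delay at $t'_x$ up to a multiple of $g$ and adding $g\lfloor x/h\rfloor$. Then
$$t'_x\le s_x\le t'_x+u,\qquad s_y-s_x\ge t'_y-t'_x\quad\text{whenever }y-x\ge h.$$
The delays are at most $2\Lambda G^{\ell_1+1}+2u\le G^{\ell_1+2}$, so these stops belong to $Z$.

If $x\le y$ lie in one segment of phase $j$, then
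$$s_y-d(a_x,a_y)\le t'_x+2^ju+u\le t(a_x)+3u.$$
Since $u\le\epsilon\mu_v$ throughout the class, $a_x$ is safe for a leg ending at $z_y$. We have therefore constructed a reference, and option 2 serves at least $(c-\epsilon)h$ distinct tasks with probability at least $1-\delta$.

End this class at the node of its last task, with delay $G^{\ell_1+2}$. This stop is coarse, and its delay is below the next class's value of $u$. Option 3 can therefore join the classes. A union bound over at most $n$ classes finishes the proof. ∎

Call a visit to $v$ *early* if its delay is less than $G^{\ell(v)-3}$.

**Lemma 5 (Routes with early visits).** *Suppose every visit of a route is early, and its nodes hold $m$ tasks in total. Then the algorithm serves at least $(1-\epsilon)m/\alpha$ tasks.*

*Proof.* Let $j(v)$ be the least $j\ge j_0$ for which the delay at $v$ is below $G^j$. These labels are non-decreasing along the route, and $j(v)\le\ell(v)-3$.

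*Cells.* Choose $\omega$ uniformly in $[0,G^{j_1+1})$. For $j_0\le j\le j_1$, the *$j$-cells* are the intervals $\omega+[iG^{j+1},(i+1)G^{j+1})$ with $i\in\mathbb Z$. They form a nested family. Node $v$ lies in a cell if $\phi(v)$ does, and its *own cell* is its $j(v)$-cell.

Skip $v$ if $\phi(v)$ is within $G^{j(v)}$ of the right end of its own cell. This has probability $1/G\le\epsilon$. Fix an $\omega$ that retains at least $(1-\epsilon)m$ tasks, and keep the labels unchanged.

If a survivor $v'$ precedes a survivor $v$, then $\phi(v')<\phi(v)+G^{j(v)}$. Hence the own cell of $v'$ lies inside that of $v$ or to its left. Call the own cells of survivors *active*. The route thus meets the active cells in postorder: from left to right, with a cell coming after its subcells.

*Boxes.* Assign each survivor $v$ to the largest active $j$-cell containing it with $j\le\ell(v)-3$. Its own cell qualifies, so the assignment exists.

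Let $Q$ be an active $j$-cell whose nearest active proper ancestor is a $j'$-cell, with $j'=\infty$ if there is none. The nodes assigned to $Q$ are exactly the survivors in the box
$$\phi(v)\in Q,\qquad j+3\le\ell(v)<j'+3.$$
Option 3 can produce these boxes in postorder. At an active $j$-cell, split off the remaining levels at least $j+3$, to be served last. Then split what is left into subcells. At an inactive cell, just split into subcells.

*The walk.* Follow the surviving route. On reaching the first node with label $j$, let $Q_j$ be its own cell. Retrace the route to its earliest node in $Q_j$, and come back. This round trip takes at most $2(G^{j+1}+G^j)\le4G^{j+1}$.

Suppose $v$ is assigned to a $j$-cell with $j>j(v)$. That cell is not to the right of $Q_j$, because $v$ precedes the first node labeled $j$. It is not to the left, because $Q_j$ is the leftmost active $j$-cell. So $v$ lies in $Q_j$, and we serve it on this round trip. Serve every other survivor at its original visit. The boxes are now served in postorder.

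After the last service for a $j$-cell, wait until the delay is a multiple of $G^j/n$. There are at most $n$ such waits, with non-decreasing $j$. The delay at this point is at most
$$2G^j+\sum_{i\le j}4G^{i+1}\le G^{j+2},$$
so the stop $(v',s')$ is coarse. For each $v$ assigned to the cell,
$$s'-d(v,v')\le\phi(v)+G^{j+2}\le\phi(v)+\epsilon\mu_v .$$
Every original deadline at $v$ is at least $\phi(v)$, so all its tasks are safe. Option 1 collects at least $1/\alpha$ times as many tasks in each box. ∎

*Proof (of Theorem 1).* Remove from an optimal route every visit earning less than $\nu$. The resulting route $P$ has gain at least $(1-\epsilon)\mathrm{OPT}$. Since $R_v(\phi(v))\le R^*$, its delay at $v$ is at most $\mu_v\ln(n/\epsilon)\le\Lambda\mu_v$.

For any subset of its visits, we can form classes by discarding four consecutive residues of the level modulo $4/\epsilon$. The best of the $1/\epsilon$ disjoint choices discards at most an $\epsilon$ fraction of that subset's reward.

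*Part (a).* Let $g_1$ be the reward of the early visits of $P$, and $g_2$ that of the rest. Lemma 5 gives gain at least $g_1/\alpha-O(\epsilon)\mathrm{OPT}$.

Every other visit has delay in $[G^{\ell(v)-3},G^{\ell(v)+2})$. Since delay is non-decreasing, $P$ meets the classes of these visits in increasing order. Lemma 4 gives gain at least $g_2/\gamma-O(\epsilon)\mathrm{OPT}$. Finally,
$$\max\{g_1/\alpha,\;g_2/\gamma\}\ge(g_1+g_2)/(\alpha+\gamma).$$

*Part (b).* If all $p_v$ are equal, there is one level, and Lemma 4 applies to $P$ directly.

Suppose instead that the weights are within a factor $n^C$. On $P$, we have $\nu\le w_ve^{-\phi(v)/\mu_v}\le R^*$. So the numbers $\phi(v)/\mu_v$ lie in $[x,x+\Lambda]$, where $x$ is their minimum. The arrival times therefore satisfy
$$x\mu_v\le L_P(v)\le(x+2\Lambda)\mu_v.$$
Form classes from all visits of $P$. Values of $\mu$ in different classes differ by a factor of at least $G^4$.

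If $x\ge\Lambda$, then $x\mu_v\le L_P(v)\le3x\mu_v$, and the classes are already in order.

If $x<\Lambda$, then $L_P(v)\le3\Lambda\mu_v$. Make a separate tour from the depot for each class, following the order of $P$, and run the tours in increasing class order. The tours before that of $v$ take at most $12\Lambda\mu_v/G^4\le\epsilon\mu_v$ in total. After shortcutting, each reward is at least $e^{-\epsilon}$ times its old value, and each delay is at most $2\Lambda\mu_v$.

In both cases, Lemma 4 gives gain at least $(1/\gamma-O(\epsilon))\mathrm{OPT}$. Taking $\alpha$ close to 2 and $\epsilon$ small gives the stated constants. ∎

## 5 General Failure Distributions

### 5.1 Result

If node $v$ has failure time $T_v$, its reward is $R_v(t)=w_vP(T_v>t)$. This can be any non-increasing function. Deterministic failure times give deadline TSP.

**Theorem 2 (Arbitrary failure distributions).** *Consider a symmetric integer metric and nonnegative non-increasing rewards, given by evaluation oracles. Let $k=\lceil\log_2(n\Delta+2)\rceil$. There is a deterministic $(3+\epsilon)$-approximation for Gain with running time $(nk/\epsilon)^{\mathrm{poly}(\log k,\,1/\epsilon)}$.*

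For fixed $\epsilon$, this is quasi-polynomial in the input length even when distances are exponentially large.

### 5.2 Proof

After thinning, a route passes through a ball only a few times before it has saved enough time to repeat all those passes. This gives small separators, to which we apply recursive greedy.

Apply Lemma 2, with $u=1$, to the tasks served by an optimal route. Let $t$ and $t'$ denote times before and after thinning, and put $g_j=2^j/(4K)$.

Follow the thinned route, placing a stop at the last task of each segment. In phase $j\ge1$, wait there for time $g_j$, and then until the time is a multiple of $g_j$. Each segment now has a leg, from the previous stop to its own. The first leg starts at $(o,0)$.

The total wait through phase $j$ is less than $2^j$. For a task $a$ in a segment of phase $j\ge1$ with stop $(v,s)$, we get
$$s-d(a,v)\le t'(a)+2^j+2^j\le t(a)\le D(a).$$
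In phase 0 there is no waiting, and the excess is zero by integrality, so again $s-d(a,v)\le t(a)$. Thus each segment is feasible for its leg, with $g_j$ spare time if $j\ge1$. Taking $a$ to be the segment's last task shows that all tasks of later segments are also safe for this leg.

By Lemma 2(a), the time of a phase-$j$ stop is a multiple of $g_j$ that exceeds some sum of at most $2K$ distances by at most $(K+1)2^j$. Let $Z$ be the set of all stops with such times. It has size $k\,n^{O(K)}$ and can be enumerated.

A *cut set* consists of the tasks in a ball centered at a node, possibly with those removed that are safe for legs ending at one chosen stop of $Z$. There are at most $n^2(|Z|+1)$ cut sets. Put
$$E=\lceil\log_2(76K^2)\rceil,\qquad B=64KE,\qquad\beta=1/(28K).$$

**Lemma 6 (Separating the segments).** *Every set $\mathcal S$ of segments has a partition $\mathcal S_0,\mathcal S_1,\mathcal S_2$ and a cut set $X$ such that:*

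*a. $|\mathcal S_0|\le B$, and $|\mathcal S_1|,|\mathcal S_2|\le(1-\beta)|\mathcal S|$.*

*b. At most $B$ pairs of consecutive segments have one member in $\mathcal S_1$ and the other in $\mathcal S_2$.*

*c. No task of $\mathcal S_2$ lies in $X$.*

*d. One feasible set for each leg of $\mathcal S_0$ suffices to cover both the tasks of $\mathcal S_0$ and the tasks of $\mathcal S_1$ outside $X$.*

*Proof.* If $|\mathcal S|<64K$, take $\mathcal S_0=\mathcal S$. Otherwise, define the *size* of a phase-$j$ segment as the larger of $2^j$ and its path length from first to last task.

Choose the least $r=2^h\geq1$ for which some node $x$ is within distance $r$ of the last tasks of at least $\beta|\mathcal S|$ segments of $\mathcal S$ with size at most $r$. Call a segment *low* if its phase is at most $h$, and *high* if its phase is at least $h+E$.

*Few crossings.* The low segments lie in at most $K$ blocks of excess below $r$. In each block, take the thinned subpath between its first and last tasks within distance $3r$ of $x$. Call it a *pass*. Every pass has length less than $7r$.

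Choose $\rho$ uniformly in $[2r,3r)$. An edge of length $l$ has exactly one end within distance $\rho$ of $x$ with probability at most $l/r$. At most $2K$ edges outside the passes touch a pass. Hence, for some $\rho$, at most $9K$ edges between consecutive low tasks cross the boundary of this ball. Fix that ball.

*The partition.* Let $\sigma$ be the first high segment of $\mathcal S$ with a task within $3r$ of $x$, if there is one. Define the parts as follows:

- $\mathcal S_0$ contains $\sigma$, the segments of $\mathcal S$ that are neither low nor high, and its low segments with tasks both inside and outside the ball.
- $\mathcal S_1$ contains the low segments of $\mathcal S$ entirely inside the ball.
- $\mathcal S_2$ contains the rest.

Let $X$ consist of the tasks in the ball, excluding those safe for the leg of $\sigma$ if $\sigma$ exists.

We have $|\mathcal S_0|\le1+KE+9K\le B$. A consecutive pair as in (b) uses a crossing edge or the one edge leaving the low phases. This proves (b).

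*Balance.* The segments that define $r$ are low and lie within $2r$ of $x$. So $|\mathcal S_1|\ge\beta|\mathcal S|$, which bounds $|\mathcal S_2|$.

For an upper bound on $|\mathcal S_1|$, cut the passes into at most $14K$ pieces of length at most $r/2$. By minimality of $r$, each piece contains the last tasks of fewer than $\beta|\mathcal S|$ segments of $\mathcal S$ with size at most $r/2$. This accounts for at most $|\mathcal S|/2$ members of $\mathcal S_1$.

Any other member has phase $h$, or straddles two blocks, or occupies length more than $r/2$ of one pass. There are at most $K+K+14K$ of these. Thus $|\mathcal S_1|\le|\mathcal S|/2+16K\le3|\mathcal S|/4$, proving (a).

*The tasks.* Low segments of $\mathcal S_2$ avoid the ball. High segments of $\mathcal S_2$ either avoid it or come after $\sigma$, in which case their tasks are safe for its leg. This proves (c).

If $\sigma$ does not exist, then $X$ contains all tasks of $\mathcal S_1$, and (d) is immediate. Otherwise, the tasks of $\mathcal S_1$ outside $X$ are safe for the leg of $\sigma$. From its task within $3r$ of $x$, a closed walk covers all passes in length at most $7Kr+6(K+1)r\le19Kr$. The leg has spare time at least $2^Er/(4K)\ge19Kr$. This proves (d). ∎

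*Proof (of Theorem 2).* Define a procedure whose input is a list of legs, a set $Y$ of available tasks, and a depth $i$. It returns a walk for each leg. At depth 0 it returns direct walks and claims no tasks. Otherwise, it returns the best outcome over all the following choices.

1. Subdivide the legs using at most $3B$ stops of $Z$. Label each resulting leg 0, 1 or 2, with at most $B$ labeled 0. Choose a cut set $X$.
2. Solve the legs labeled 0 in turn by orienteering, each on its safe tasks of $Y$ not yet taken. Let $A$ be the tasks obtained.
3. Recurse at depth $i-1$ on the legs labeled 1 with tasks $(Y\setminus A)\cap X$. Do the same on the legs labeled 2 with tasks $(Y\setminus A)\setminus X$.

Suppose the input legs arise by merging runs of consecutive legs of a segment set $\mathcal S$, where $(1-\beta)^i|\mathcal S|<1$. Let $O$ be the tasks of $\mathcal S$ in $Y$. We claim that the procedure collects at least $|O|/(\alpha+1)$ tasks.

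At depth 0, $\mathcal S$ is empty. Otherwise, Lemma 6(a) and (b) show that its partition is among the choices tried. Split $O$ into the tasks $O_1$ of $\mathcal S_1$ in $X$, the tasks $O_2$ of $\mathcal S_2$, and the remainder $O_0$.

By Lemma 6(d), the orienteering calls give $\alpha|A|\ge|O_0\setminus A|$. By Lemma 6(c) and induction, the total collected is at least
$$|A|+\frac{|O_1\setminus A|+|O_2\setminus A|}{\alpha+1}\ge\frac{|A|+|O\setminus A|}{\alpha+1}\ge\frac{|O|}{\alpha+1}.$$

Run the procedure on every single leg from $(o,0)$ to a stop of $Z$, with all tasks available and depth $\lceil28K\ln(K(k+1))\rceil+1$. The best result has gain at least $(1-2\epsilon)\mathrm{OPT}/(\alpha+1)$.

The depth, $B$, $K$ and the number of legs in any call are all polynomial in $\log k$ and $1/\epsilon$. This gives the running time. Take $\alpha=2+\epsilon$, for which orienteering takes time $n^{\mathrm{poly}(1/\epsilon)}$, and rescale $\epsilon$. ∎

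## 6 Future work

- *Sharp deadlines.* We do not know whether a constant factor for arbitrary failure distributions is possible in polynomial time. Theorem 1 relies on exponential rewards tolerating small extensions of their deadlines.
- *One-way streets.* Our round trips and ball separator use symmetry, while driving distances are often asymmetric.
- *Joint learning.* Our algorithms solve the routing step for a given model. Optimizing the model and the route together with comparable guarantees is a separate question.

## 7 Conclusion

In symmetric metrics, the expected number of failures prevented in the ML&TRP can be approximated within 2.55 in randomized polynomial time, although the linear surrogate can lose an unbounded factor. The ratio is 4.55 with arbitrary node weights. For arbitrary failure distributions, the ratio $3+\epsilon$ is attainable in quasi-polynomial time. The running times are large, and we make no claim that the algorithms are practical.
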